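# A SHARP LAW FOR GRADIENT-ENERGY SPARSITY IN VARIATIONAL QUANTUM CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparsity-based gradient estimators for variational quantum circuits (VQCs) rely on a few coordinates carrying most of the gradient energy. Several circuit mechanisms are known to produce this concentration. We ask what the concentration itself forces on a circuit. If the $k$ largest coordinates, chosen afresh at each parameter vector, carry a fraction $\rho$ of the mean energy, and the landscape has mean Fourier degree $D$, then $\rho\le\Phi(k/D)$, where
$$\Phi\Big(\frac{t-\sin t}{\pi}\Big)=\frac{t+\sin t}{\pi}.$$
This curve is optimal and does not depend on depth, width, or parameter count. It has a cube-root singularity at zero, which determines two further sharp exponents. For every noiseless Clifford–Pauli circuit at random parameters, the $k$ dominant coordinates can be computed classically to relative squared error $\varepsilon$ in time $2^{O(k/\varepsilon^3)}$ times a polynomial, with a matching query lower bound. Simultaneous perturbation at radius $c$ has worst-case relative squared bias $\Theta((kc^2)^{1/3})$ on its $k$ worst coordinates. Finally, if the gradient of a Clifford–Pauli circuit is sparse everywhere, the circuit can be trained to stationarity without measurements.

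## 1 INTRODUCTION

The measurement cost of gradients limits the size of trainable VQCs (Abbas et al., 2023). The parameter-shift rule (PSR) needs two circuits for each of the $d$ parameters (Schuld et al., 2019). Simultaneous perturbation stochastic approximation (SPSA) probes all parameters together, at the price of bias and variance (Spall, 1992). SGIQ (Anonymous, 2027) ranks coordinates by SPSA and applies PSR to the top $k$. Its premise is gradient-energy sparsity, for which its authors give three sufficient conditions: small causal cones, commutation, and decaying responses.

We study the converse: *what must a circuit landscape look like if its gradient energy is concentrated?* The dominant coordinates may move with the parameters, so none of the three mechanisms need be present. Nevertheless, we show that concentration forces low frequency, and we determine the exact trade-off.

The bound is invariant under scaling, so it also applies to the high-frequency part of an arbitrary landscape. That part may hold most of the gradient energy, but it must spread the energy over many coordinates. Consequently, the large coordinates survive both Fourier truncation and the smoothing implicit in SPSA.

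The closest work concerns truncation. Fontana et al. (2023) introduced the low-frequency Pauli-path algorithm that we use. Their guarantee, like that of Lu et al. (2026), requires circuit noise. Noiseless guarantees assume locally scrambling layers (Angrisani et al., 2024), small parameter patches (Lerch et al., 2024), or bounded mean gradient energy (Du et al., 2024). All of these control additive errors in function values, and Zhang et al. (2026) show that truncation can keep the value while losing the gradient. Our bound controls the dominant gradient coordinates, has relative error, and needs none of these assumptions. For SPSA, Qin (2026) proves a pointwise bias bound of order $c^2d^3$, and Ohzeki (2026) computes the exact Fourier multiplier. We turn that multiplier into a sharp average-case bound free of $d$.

We make three contributions. First, we prove the optimal relation between concentration and Fourier degree (Theorem 1). Second, we derive matching upper and lower bounds for classical gradient estimation and for the SPSA probe (Theorems 2, 3, and 5). Third, under global sparsity, we extend classical estimation from random parameters to training trajectories (Theorem 4).

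## 2 PRELIMINARIES

A *circuit function* is $f(\theta)=\mathrm{Tr}[O\,U(\theta)\varrho_0U(\theta)^\dagger]$, where $\|O\|\le1$ and each $\theta_j$ enters exactly one gate $e^{-i\theta_jP_j/2}$ with $P_j^2=I$. The input state and the other gates are arbitrary. Then
$$f(\theta)=\sum_{\omega\in\{0,\pm1\}^d}\hat f(\omega)e^{i\omega\cdot\theta},\qquad \partial_jf(\theta)=\tfrac12\big[f(\theta+\tfrac\pi2e_j)-f(\theta-\tfrac\pi2e_j)\big].\tag{1}$$
In particular, $|\partial_jf|\le1$ and $|\partial_j^2f|\le1$. We write $|\omega|$ for the number of nonzero entries of $\omega$, and $f_{\le\ell}$ for the part of the series with $|\omega|\le\ell$. Let $\mathcal T_r$ be the real trigonometric polynomials of degree at most $r$ in each variable. Circuit functions lie in $\mathcal T_1$.

Unless stated otherwise, $\theta$ is drawn from the uniform measure $\mu$ on $(\mathbb R/2\pi\mathbb Z)^d$.

A circuit function is *Clifford–Pauli* if the fixed gates are Clifford, the $P_j$ are Pauli strings, $O$ is given as a linear combination of Pauli strings, and Pauli expectations of $\varrho_0$ are computable in polynomial time. After rescaling the readout, both models of Anonymous (2027) have this form. We write $s$ for the description size and count arithmetic operations and elementary function evaluations at unit cost.

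## 3 A NECESSARY CONDITION FOR GRADIENT-ENERGY SPARSITY

### 3.1 Mean concentration

Let $v_S$ be the vector $v$ with its entries outside $S$ set to zero, and define the norm $\|v\|_{(k)}=\max_{|S|=k}\|v_S\|_2$. A gradient $g$ is $(k,\rho)$-sparse if $\|g\|_{(k)}^2\ge\rho\|g\|_2^2$ (Qiu & Tong, 2024; Anonymous, 2027).

**Definition 1 (Mean concentration and degree).** *Set $\mathcal E(f)=\mathbb E\|\nabla f\|_2^2$ and $\mathcal E_k(f)=\mathbb E\|\nabla f\|_{(k)}^2$. For nonconstant $f$, define*
$$\bar\rho_k(f)=\frac{\mathcal E_k(f)}{\mathcal E(f)},\qquad D(f)=\frac{\mathcal E(f)}{\operatorname{Var}f}.$$

The maximum over $S$ is inside the expectation, so the dominant set may depend on $\theta$. If $\nabla f$ is $(k,\rho)$-sparse everywhere, then $\bar\rho_k\ge\rho$. For $f\in\mathcal T_1$, Parseval's identity gives $\mathcal E(f)=\sum_\omega|\omega||\hat f(\omega)|^2$. Thus $D(f)$ is the mean number of parameters in a nonconstant Fourier mode.

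### 3.2 The sharp law

Define an increasing function $\Phi$ by
$$\Phi\Big(\frac{t-\sin t}{\pi}\Big)=\frac{t+\sin t}{\pi}\quad(0\le t\le\pi),\qquad \Phi(\kappa)=1\quad(\kappa\ge1).$$

**Theorem 1 (Concentration–degree law).** *Let $1\le k\le d$.*

*(i) Every nonconstant $f\in\mathcal T_1$ satisfies*
$$\bar\rho_k(f)\le\Phi\Big(\frac{k}{D(f)}\Big)\le\Big(\frac{48k}{\pi^2D(f)}\Big)^{1/3}.\tag{2}$$

*(ii) The circuit function $\Pi_d(\theta)=\prod_{j=1}^d\cos\theta_j$ has $D(\Pi_d)=d$ and*
$$\bar\rho_k(\Pi_d)\ge\Big(1-\frac1{2\sqrt k}\Big)\Phi\Big(\frac kd\Big)\ge\frac25\Big(\frac kd\Big)^{1/3}.\tag{3}$$

The function $\Pi_d$ is the expectation of $Z^{\otimes d}$ after one $R_y$ layer on $|0\rangle^{\otimes d}$. Letting $k,d\to\infty$ at a fixed ratio shows that no smaller continuous function can replace $\Phi$ on $[0,1]$. The proof is in Appendices A.1 and A.2.

### 3.3 From circuit outputs to losses and patches

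The mini-batch mean squared error (MSE) $\mathcal L=B^{-1}\sum_{i=1}^B(f_i-y_i)^2$ lies in $\mathcal T_2$. The cube-root law extends to this loss. It also holds locally around any parameter vector.

**Proposition 1 (Losses and patches).** *(i) Every nonconstant $h\in\mathcal T_r$ satisfies*
$$\bar\rho_k(h)^3\le\frac{48r^4k}{\pi^2D(h)}.$$
*(ii) Let $f\in\mathcal T_1$ be nonconstant, and take all averages in Definition 1 over a cube $\theta^\circ+[-w,w]^d$ with $0<w\le\pi$. Then $\bar\rho_k(f)^3\le192k/(w^2D(f))$.*

The proof is in Appendix A.3.

## 4 CONSEQUENCES FOR GRADIENT ESTIMATION

### 4.1 Gradient estimator

Algorithm 1 differentiates the truncated expansion of Fontana et al. (2023), with the noise set to zero.

> **Algorithm 1** Low-frequency gradient estimation
>
> **Require:** A Clifford–Pauli circuit function, parameters $\theta$, cutoff $\ell$, budget $k$.
> 1. Conjugate each Pauli string of $O$ through the gates, from output to input.
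> 2. When $P_j$ anticommutes with the current string $Q$, branch according to $Q\mapsto\cos\theta_j\,Q+\sin\theta_j\,iP_jQ$.
> 3. Discard a path when it reaches its $(\ell+1)$st branching.
> 4. Evaluate the surviving strings on $\varrho_0$ and sum the resulting monomials.
> 5. **Return** the gradient $\tilde g$ of this sum and $\mathcal S=\mathrm{TopK}(|\tilde g|,k)$.

A path with $b$ branchings contributes a product of sines and cosines of $b$ distinct parameters, so all its Fourier modes have $|\omega|=b$. Hence $\tilde g=\nabla f_{\le\ell}(\theta)$. Each truncated tree has at most $2^\ell$ leaves, and the running time is $2^\ell\operatorname{poly}(s)$.

### 4.2 Theoretical guarantees

Write $g=\nabla f(\theta)$. All proofs for this section are in Appendix B.

**Theorem 2 (Classical estimation).** *Let $0<\varepsilon\le1$ and $\ell=\lfloor5k/\varepsilon^3\rfloor$. For every Clifford–Pauli circuit function, Algorithm 1 runs in time $2^{5k/\varepsilon^3}\operatorname{poly}(s)$ and satisfies*
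$$\mathbb E\|\tilde g-g\|_{(k)}^2\le\varepsilon\,\mathcal E(f).\tag{4}$$
*If $\bar\rho_k(f)\ge\rho$, then also*
$$\mathbb E\|\tilde g_{\mathcal S}-g\|_2^2\le\big(\sqrt{1-\rho}+3\sqrt\varepsilon\big)^2\,\mathcal E(f).\tag{5}$$

For fixed $\varepsilon$ and $k=O(\log s)$, the time is polynomial at any depth. Eq. 4 assumes no sparsity, and it remains a relative bound when $\mathcal E(f)$ is exponentially small.

**Proposition 2 (MSE gradients).** *Let the $f_i$ be Clifford–Pauli, let $|y_i|\le1$, and let $0<\varepsilon,\eta\le1$. A randomized classical algorithm running in time $(2d)^{O(k/\varepsilon^3)}\operatorname{poly}(s,B)/\eta$ returns $\tilde g$ with*
$$\mathbb E\|\tilde g-\nabla\mathcal L\|_{(k)}^2\le2\varepsilon\,\mathcal E(\mathcal L)+\eta.$$

**Selection by SPSA.** The next result allows arbitrary fixed gates and unknown inputs. Let $\bar g$ average $m$ independent copies of
$$\frac{Y(\theta+c\Delta)-Y(\theta-c\Delta)}{2c}\,\Delta,$$
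where $\Delta$ is uniform on $\{\pm1\}^d$ and $Y(\theta)\in[-1,1]$ is a single-shot outcome with mean $f(\theta)$.

**Theorem 3 (Dimension-free SPSA bias).** *Let $0<c\le1$.*

*(i) For every circuit function,*
$$\mathbb E\big\|\mathbb E[\bar g\mid\theta]-g\big\|_{(k)}^2\le\Big(\frac{24kc^2}{\pi^2}\Big)^{1/3}\mathcal E(f).\tag{6}$$
*If $kc^2\le1$, the left side is at least $\frac1{25}(kc^2)^{1/3}\mathcal E(f)$ for some nonconstant circuit function.*

*(ii) Suppose $\bar\rho_k(f)\ge\rho$ and $0<\varepsilon\le1$. Take $c^2=\varepsilon^3/(3k)$ and $m\ge6k^2\ln(2ed)/(\varepsilon^4\mathcal E(f))$. Then $\mathcal S=\mathrm{TopK}(|\bar g|,k)$ satisfies*
$$\mathbb E\|g_{\mathcal S^c}\|_2^2\le\big(\sqrt{1-\rho}+4\sqrt\varepsilon\big)^2\mathcal E(f).$$

Part (ii) covers the in-sample selection rule of SGIQ for a single circuit output. It needs no gap between gradient magnitudes, and its radius is independent of $d$.

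**Beyond random parameters.** An optimizer might enter the rare region where an average-case surrogate fails. Global sparsity lets us control this. Call $\theta\to\theta\pm\frac\tau2e_j$ a *heavy move* if $|\partial_jf(\theta)|\ge\tau$.

**Theorem 4 (Accuracy along training).** *Let $f$ be Clifford–Pauli with $\nabla f$ everywhere $(k,\rho)$-sparse. Let $0<\tau\le1$, put $K=k/(\rho\tau^2)$, and let $n\ge1$ be an integer. In time $2^{O(K^2n^3)}\operatorname{poly}(s)$ one can construct $\tilde f$ such that the set $\mathcal A=\{\theta:\|\nabla\tilde f-\nabla f\|_\infty>2\tau\}$ satisfies*
$$\mu(\mathcal A)\le5K2^{-n}.\tag{7}$$
*For a uniformly random initialization $\theta_0$, the following hold.*

*(i) With probability at least $1-(8K)^{T+1}2^{-n}$, every sequence of at most $T$ heavy moves from $\theta_0$ avoids $\mathcal A$.*

*(ii) Suppose the displacements $\theta_t-\theta_0$, $t\le T$, are determined by an independent random seed and $N$ measured bits, as in finite-shot SGIQ. Then all these iterates avoid $\mathcal A$ with probability at least $1-5K(T+1)2^{N-n}$.*

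**Corollary 1 (Training without measurements).** *For $f$ as in Theorem 4 and $\varepsilon,\delta\in(0,1)$, a classical descent from a random initialization finds $\theta$ with $\|\nabla f(\theta)\|_2\le\varepsilon$, with probability at least $1-\delta$, in time*
$$2^{\operatorname{poly}(k/(\rho\varepsilon),\,\log(1/\delta))}\operatorname{poly}(s).$$

### 4.3 Optimality of the cost

For a Pauli observable, Algorithm 1 reads at most $2^{5k/\varepsilon^3}$ Pauli expectations of the input. The order of this exponent is optimal, even for adaptive algorithms that know $\theta$ in advance.

**Theorem 5 (Query lower bound).** *Let $0<\varepsilon\le1/5$ and $d=\lfloor k/(125\varepsilon^3)\rfloor$. Take $U=\bigotimes_{j=1}^dR_y(\theta_j)$ and $O=Z^{\otimes d}$. Suppose a randomized algorithm receives $\theta$, accesses $\varrho_0$ only through at most $q$ exact Pauli expectations, and satisfies Eq. 4 for every $\varrho_0$. Then $q\ge\varepsilon^2(4/3)^d$.*

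## 5 EXAMPLES AND SCOPE

**Strong concentration.** Evaluating $\Phi$ at $t=1.87$ shows that $\bar\rho_k\ge0.9$ forces $D\le3.5k$, however many parameters the circuit has.

**The norm matters.** Eq. 4 fails with $\|\cdot\|_2$ on the left, since $(\Pi_d)_{\le\ell}=0$ for $d>\ell$. Truncation can lose all of a diffuse gradient.

**Energy weighting matters.** Sparsity at most points does not bound $D$. The gradient of $\Pi_d$ is proportional to $(\tan\theta_j)_j$, a vector of independent Cauchy variables. Fix $0<\delta<1/3$ and $d\ge\delta^{-5}$. In expectation, at most $\delta^{-4}$ entries exceed $\delta^4d$ in magnitude, and the squares of the others sum to at most $\delta^4d^2$. Some entry exceeds $\delta d$ in magnitude with probability at least $1-e^{-1/(2\delta)}\ge1-\delta$. By Markov's inequality, $\nabla\Pi_d$ is therefore $(\lceil\delta^{-5}\rceil,1-\delta)$-sparse with probability at least $1-3\delta$, although $D=d$. A barren plateau can thus look very sparse at sampled parameters.

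**Limitations.** Theorem 4 concerns a single expectation value and assumes sparsity everywhere. Theorem 5 is a query bound and does not establish computational hardness for explicitly given inputs. The constants in Section 4 are too large to predict a speedup at the circuit sizes tested by Anonymous (2027), and we report no experiments.

## 6 CONCLUSION

Gradient energy can concentrate only as far as the Fourier degree allows, and $\Phi$ gives the exact limit. This explains why an SPSA probe at a fixed radius can locate the dominant coordinates of arbitrarily large circuits. It also shows that, for Clifford–Pauli circuits at random parameters and fixed $k$ and $\varepsilon$, those coordinates are classically computable in polynomial time. Any superpolynomial quantum advantage in estimating such gradients to constant relative mean squared error must come from their diffuse part.

## A STRUCTURAL PROOFS

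We begin with the standard threshold bound for a sum of the $k$ largest entries, using the landscape itself to set the threshold. For every $\lambda>0$, pointwise,
$$\|\nabla f\|_{(k)}^2\le k\lambda f^2+\sum_{j=1}^d\big((\partial_jf)^2-\lambda f^2\big)_+.\tag{8}$$
Each summand can now be integrated along its own coordinate.

### A.1 A sharp one-dimensional inequality

For $0<t<\pi$, put
$$\lambda=\cot^2(t/2),\qquad\kappa_t=\frac{t-\sin t}\pi,\qquad\rho_t=\frac{t+\sin t}\pi.$$
The set $J_t=\{x:\tan^2x>\lambda\}$ consists of two arcs of length $t$ centered at $\pm\pi/2$. Direct integration gives
$$2\,\mathbb E[\cos^2x\;\mathbf 1_{J_t}]=\kappa_t,\qquad2\,\mathbb E[\sin^2x\;\mathbf 1_{J_t}]=\rho_t.\tag{9}$$

**Lemma 1.** *Every $p(x)=a+R\cos(x-\phi)$ satisfies*
$$\mathbb E(p'^2-\lambda p^2)_+\le(\rho_t-\lambda\kappa_t)\,\mathbb Ep'^2.$$

*Proof.* The case $R=0$ is trivial. By scaling and translation, assume $R=1$ and $\phi=0$. Substituting $u=\cos x$ turns the left side into
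$$G(a)=\frac1\pi\int_{-1}^1H(u,a)_+\,du,\qquad H(u,a)=\sqrt{1-u^2}-\lambda\frac{(a+u)^2}{\sqrt{1-u^2}}.$$
The map $(y,z)\mapsto y^2/z$ is jointly convex and nonincreasing in $z>0$, and $\sqrt{1-u^2}$ is concave. Hence $H$ is jointly concave on $(-1,1)\times\mathbb R$. It also satisfies $H(-u,-a)=H(u,a)$.

We symmetrize in the manner of Anderson (1955). For $y>0$, the set $I_y(a)=\{u:H(u,a)>y\}$ is an interval. If $u,v\in I_y(a)$, then
$$H\big(\tfrac{u-v}2,0\big)\ge\tfrac12H(u,a)+\tfrac12H(-v,-a)>y.$$
Thus $I_y(0)$ contains $\frac12(I_y(a)-I_y(a))$, which has the same length as $I_y(a)$. Integrating lengths over $y>0$ gives $G(a)\le G(0)$. Finally, $G(0)=\frac12(\rho_t-\lambda\kappa_t)$ by Eq. 9, and $\mathbb Ep'^2=\frac12$. □

### A.2 Proof of Theorem 1

*(i)* Subtract a constant so that $\mathbb Ef=0$. Average Eq. 8, applying Lemma 1 to the $j$th summand with the other coordinates fixed. Dividing by $\mathcal E(f)$ gives
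$$\bar\rho_k\le\rho_t+\lambda\Big(\frac kD-\kappa_t\Big).$$
If $k<D$, choose $t$ with $\kappa_t=k/D$. If $k\ge D$, the claim $\bar\rho_k\le1$ is trivial.

The second inequality in Eq. 2 amounts to $(t+\sin t)^3\le48(t-\sin t)$. Both sides vanish at zero. Their derivatives are ordered in the required way because $t+\sin t\le2t\le4\tan(t/2)$ and $\tan^2(t/2)=(1-\cos t)/(1+\cos t)$.

*(ii)* We have $\operatorname{Var}\Pi_d=2^{-d}$ and $\mathcal E(\Pi_d)=d2^{-d}$. Let $\nu$ be the product measure whose factors have density $2\cos^2x$ relative to the uniform measure. Since $(\partial_j\Pi_d)^2=\Pi_d^2\tan^2\theta_j$,
$$\bar\rho_k(\Pi_d)=\frac1d\,\mathbb E_\nu\max_{|S|=k}\sum_{j\in S}\tan^2\theta_j.$$
The case $k=d$ is trivial, so choose $t\in(0,\pi)$ with $\kappa_t=k/d$. By Eq. 9, the set $W=\{j:\theta_j\in J_t\}$ has size $N\sim\mathrm{Bin}(d,k/d)$ under $\nu$. Conditionally on $W$, each $\tan^2\theta_j$ with $j\in W$ has mean $\rho_t/\kappa_t$. Selecting the first $\min(N,k)$ indices of $W$ yields
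$$\bar\rho_k(\Pi_d)\ge\frac{\rho_t}{k}\,\mathbb E\min(N,k)=\frac{\rho_t}{k}\Big(k-\tfrac12\mathbb E|N-k|\Big)\ge\Big(1-\frac1{2\sqrt k}\Big)\rho_t,$$
because $\mathbb EN=k$ and $\operatorname{Var}N\le k$.

Lastly, $\rho_t\ge t/\pi$ and $\kappa_t\le t^3/(6\pi)$. Hence $\Phi(\kappa)\ge(6\kappa/\pi^2)^{1/3}\ge\frac45\kappa^{1/3}$ on $[0,1]$, which completes Eq. 3. □

### A.3 Proof of Proposition 1

Let $p$ be a nonconstant univariate trigonometric polynomial of degree at most $r$. Let $I$ be an interval of length $2w\le2\pi$, and put $M=\max_I|p'|$. On $I$,
$$p'^2-\lambda p^2\le|p'|\,(M-\lambda p^2/M).$$
Since $p$ takes each value at most $2r$ times per period, the substitution $y=p(x)$ gives
$$\mathbb E_I(p'^2-\lambda p^2)_+\le\frac rw\int_{\mathbb R}(M-\lambda y^2/M)_+\,dy=\frac{4rM^2}{3w\sqrt\lambda}.\tag{10}$$

Suppose the right side is always at most $\beta\lambda^{-1/2}\mathbb E_Ip'^2$. Applying Eq. 8 to the centered function gives $\bar\rho_k\le\lambda k/D+\beta\lambda^{-1/2}$. Minimizing over $\lambda$ gives
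$$\bar\rho_k^3\le\frac{27\beta^2k}{4D}.$$

*(i)* Here $w=\pi$. Cauchy–Schwarz over the $2r$ nonzero frequencies gives $M^2\le2r\,\mathbb Ep'^2$. Take $\beta=8r^2/(3\pi)$.

*(ii)* Translate $I$ to $[-w,w]$, where sine and cosine are orthogonal. Cauchy–Schwarz gives $p'(x)^2\le V(x)\,\mathbb E_Ip'^2$, with
$$V(x)=\frac{\cos^2x}{\mathbb E_I\cos^2}+\frac{\sin^2x}{\mathbb E_I\sin^2}.$$
The denominators are $(1\pm z)/2$, where $z=\sin(2w)/(2w)$. If $w\ge\pi/2$, then $|z|\le1/\pi$ and $V<3$. If $w\le\pi/2$, then $z\ge0$ and $V$ is largest at $x=w$. There the first term is at most $1$. The second is at most $3$, since $\sin x\ge(x/w)\sin w$ on $[0,w]$. Thus $M^2\le4\,\mathbb E_Ip'^2$, and we take $\beta=16/(3w)$. □

## B PROOFS OF THE ESTIMATION, TRAINING, AND COST RESULTS

### B.1 A selection inequality

Let $\mathcal S$ and $\mathcal S_\star$ index the $k$ largest magnitudes of $v$ and $g$ respectively, and put $\xi=\|v-g\|_{(k)}$. The sets $\mathcal S_\star\setminus\mathcal S$ and $\mathcal S\setminus\mathcal S_\star$ have equal size, at most $k$. The usual exchange argument gives
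$$\|g_{\mathcal S_\star\setminus\mathcal S}\|_2\le\|v_{\mathcal S_\star\setminus\mathcal S}\|_2+\xi\le\|v_{\mathcal S\setminus\mathcal S_\star}\|_2+\xi\le\|g_{\mathcal S\setminus\mathcal S_\star}\|_2+2\xi.$$
Adjoining the coordinates outside both sets and using the triangle inequality,
$$\|g_{\mathcal S^c}\|_2\le\|g_{\mathcal S_\star^c}\|_2+2\xi,\qquad\|v_{\mathcal S}-g\|_2\le\|g_{\mathcal S_\star^c}\|_2+3\xi.\tag{11}$$
For $g=\nabla f(\theta)$, we have $\mathbb E\|g_{\mathcal S_\star^c}\|_2^2=(1-\bar\rho_k)\mathcal E(f)$.

### B.2 Proof of Theorem 2

Let $h=f-f_{\le\ell}\in\mathcal T_1$. If $h=0$, Eq. 4 is immediate. Otherwise Parseval's identity gives $D(h)\ge\ell+1>5k/\varepsilon^3$ and $\mathcal E(h)\le\mathcal E(f)$. Since $48/\pi^2<5$, Theorem 1 gives $\mathcal E_k(h)\le\varepsilon\mathcal E(f)$, which is Eq. 4. Eq. 5 follows from Eq. 11 and Minkowski's inequality. □

### B.3 Proof of Proposition 2

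Take $\ell=\lfloor78k/\varepsilon^3\rfloor$. Since $768/\pi^2<78$, the preceding argument with Proposition 1(i) gives $\mathcal E_k(\mathcal L-\mathcal L_{\le\ell})\le\varepsilon\mathcal E(\mathcal L)$.

There are at most $M=(4d+1)^\ell$ retained frequencies. We estimate their coefficients by sampling Clifford angles, a device used for second moments by Heyraud et al. (2023). For a given $\omega$, draw the $\vartheta_j$ independently: uniformly from the multiples of $2\pi/5$ if $\omega_j\ne0$, and from the multiples of $\pi/2$ otherwise. The integrand $\mathcal L(\vartheta)e^{-i\omega\cdot\vartheta}$ has degree at most $4$ in variables of the first kind and at most $2$ in the others. Its mean is therefore exactly $\hat{\mathcal L}(\omega)$, and its modulus is at most $4$.

At most $\ell$ rotations are non-Clifford at $\vartheta$, so one sample costs $2^\ell\operatorname{poly}(s,B)$. With $N$ samples per coefficient, the sampling error has expected gradient energy at most $M\cdot4\ell\cdot16/N$. This is at most $\eta/2$ for $N=\lceil128\ell M/\eta\rceil$. Take the real part of the estimated polynomial, and combine the two errors using $\|a+b\|_{(k)}^2\le2\|a\|_{(k)}^2+2\|b\|_2^2$. □

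### B.4 Proof of Theorem 3

*(i)* Independence of the signs gives $\mathbb E[\Delta_je^{ic\omega\cdot\Delta}]=i\omega_j\sin c\,(\cos c)^{|\omega|-1}$. Hence $\mathbb E[\bar g\mid\theta]=\nabla(f-h)$, where $\hat h(0)=0$ and
$$\hat h(\omega)=b_{|\omega|}\hat f(\omega),\qquad b_l=1-\frac{\sin c}c(\cos c)^{l-1}.$$
This is the multiplier identity of Ohzeki (2026). Since $\cos c\le(\sin c)/c\le1$,
$$0\le b_l\le1-\cos^lc\le\min(1,lc^2/2).$$
Thus $\mathcal E(h)\le\mathcal E(f)$ and $\operatorname{Var}h\le\frac{c^2}2\mathcal E(f)$. Theorem 1 gives $\mathcal E_k(h)^3\le\frac{48k}{\pi^2}\operatorname{Var}(h)\,\mathcal E(h)^2$, and Eq. 6 follows.

For the lower bound, take $f=\Pi_d$ with $d=\lceil c^{-2}\rceil+1$, so that $k\le d\le3/c^2$. Then $h=b_df$, and $\cos c\le e^{-c^2/2}$ gives $b_d\ge1-e^{-1/2}$. By Eq. 3,
$$\frac{\mathcal E_k(h)}{\mathcal E(f)}\ge\frac25(1-e^{-1/2})^2\Big(\frac{kc^2}3\Big)^{1/3}\ge\frac{(kc^2)^{1/3}}{25}.$$

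*(ii)* Let $X=\bar g-\mathbb E[\bar g\mid\theta]$. Each summand of $\bar g_j$ lies in $[-1/c,1/c]$. Hoeffding's inequality and a union bound give $\Pr(\|X\|_\infty^2>u)\le\min(1,2de^{-mc^2u/2})$. Integrating,
$$\mathbb E\|X\|_{(k)}^2\le\frac{2k\ln(2ed)}{mc^2}\le\varepsilon\mathcal E(f).$$
The bias in Eq. 6 is also at most $\varepsilon\mathcal E(f)$, so $\mathbb E\|\bar g-g\|_{(k)}^2\le4\varepsilon\mathcal E(f)$. Apply the first inequality in Eq. 11 and Minkowski's inequality. □

### B.5 Proof of Theorem 4

We use two published inequalities.

- If $F$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{z(F-\mathbb EF)}\le e^{z^2a^2/2}$ for all real $z$ (Boucheron et al., 2013, Theorem 5.5).
- Every Lipschitz $v$ on the torus satisfies $\operatorname{Ent}(v^2):=\mathbb E[v^2\ln(v^2/\mathbb Ev^2)]\le2\,\mathbb E\|\nabla v\|_2^2$ (Weissler, 1980, with tensorization).

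**Step 1: construction.** Sparsity and $|\partial_jf|\le1$ give $\|\nabla f\|_2\le L:=\sqrt{k/\rho}$, and $K=L^2/\tau^2$. By the shift rule in Eq. 1, every $\partial_jf$ is also $L$-Lipschitz. Set
$$R=64Kn^2,\qquad\sigma^{-2}=8K(R+1),\qquad\ell=\lceil n/\sigma^2\rceil=O(K^2n^3).$$
Let $\mathsf Pf(\theta)=\mathbb Ef(\theta+\sigma Z)$ with $Z$ standard Gaussian, and let $\tilde f=(\mathsf Pf)_{\le\ell}$. The operator $\mathsf P$ multiplies mode $\omega$ by $e^{-\sigma^2|\omega|/2}$. Algorithm 1 therefore computes $\tilde f$ if each branching receives weight $e^{-\sigma^2/2}$.

Parseval's identity gives $\mathcal E(\mathsf Pf-\tilde f)\le e^{-n}L^2$. By Markov's inequality,
$$\mu\{\|\nabla(\mathsf Pf-\tilde f)\|_\infty>\tau\}\le Ke^{-n}.\tag{12}$$

**Step 2: one coordinate.** Let $u=\partial_jf$, $w_j=u-\mathsf Pu$, and $p_j(a)=\mu\{|w_j|>a\}$. Take independent $X\sim\mu$ and standard Gaussian vectors $Z,Z'$, and put
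$$\theta=X+\sigma Z/\sqrt2,\qquad\theta'=X+\sigma Z'/\sqrt2.$$
On the torus, $\theta$ is uniform and independent of $(Z,Z')$. Hence $w_j(\theta)=\mathbb E[u(\theta)-u(\theta')\mid\theta]$.

Given $X$, the difference $u(\theta)-u(\theta')$ is a centered, $\sigma L$-Lipschitz function of $(Z,Z')$. Gaussian concentration and Jensen's inequality give $\mathbb Ee^{zw_j}\le e^{z^2\sigma^2L^2/2}$. Therefore
$$p_j(\tau/2)\le2e^{-\tau^2/(8\sigma^2L^2)}=2e^{-R-1}\le e^{-R}.$$

**Step 3: removing the dimension.** For $a\ge\tau/2$, let $v=(|w_j|-a)_+$. This function vanishes outside a set of measure at most $e^{-R}$, so Jensen's inequality gives $\operatorname{Ent}(v^2)\ge R\,\mathbb Ev^2$. Also, $\|\nabla v\|_2\le2L\,\mathbf 1\{|w_j|>a\}$ almost everywhere. With $b=\tau/(2n)$, the logarithmic Sobolev inequality yields
$$Rb^2\,p_j(a+b)\le\operatorname{Ent}(v^2)\le8L^2p_j(a).$$
Since $Rb^2=16L^2$, raising the threshold by $b$ at least halves the probability. After $n$ such steps, Chebyshev's inequality gives
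$$\sum_jp_j(\tau)\le2^{-n}\sum_jp_j(\tau/2)\le2^{-n}\,\frac{4\,\mathcal E(f-\mathsf Pf)}{\tau^2}\le4K2^{-n}.$$
The last step uses $\mathcal E(f-\mathsf Pf)\le\mathcal E(f)\le L^2$. Together with Eq. 12, this proves Eq. 7.

**Step 4: trajectories.** For a measurable set $A$, let $\operatorname{Pre}(A)$ contain the points with a heavy move into $A$. Since $|\partial_j^2f|\le1$, a heavy move along $j$ ends at a point where $|\partial_jf|\ge\tau/2$. At any point, at most $4K$ coordinates have this property. Translation invariance gives
$$\mu(\operatorname{Pre}(A))\le2\sum_j\mu\big(A\cap\{|\partial_jf|\ge\tau/2\}\big)\le8K\mu(A).$$
The failure probability in (i) is therefore at most $\sum_{t=0}^T(8K)^t\mu(\mathcal A)\le(8K)^{T+1}2^{-n}$.

For (ii), fix the seed. There are at most $(T+1)2^N$ possible displacements, and their list does not depend on $\theta_0$. For each displacement $v$ in the list, $\theta_0+v$ is uniform. A union bound finishes the proof. □

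### B.6 Proof of Corollary 1

Set $\tau=\varepsilon\sqrt{\rho/k}/5$, $T=\lceil6/\tau^2\rceil$, and $n=\lceil(T+1)\log_2(8K)+\log_2(1/\delta)\rceil$. Starting from a uniform point, repeat the following at most $T$ times. If some $|\partial_j\tilde f|\ge3\tau$, move by $-\frac\tau2\operatorname{sign}(\partial_j\tilde f)e_j$. Otherwise stop.

Consider the event of Theorem 4(i), which has probability at least $1-\delta$. By induction, every iterate lies outside $\mathcal A$, and every move is heavy and has the correct sign. Each move lowers $f$ by at least $\tau^2/2-\tau^2/8=3\tau^2/8$. Since $|f|\le1$, the procedure stops before making $T$ moves.

At that point $\|\nabla f\|_\infty\le5\tau$, and sparsity gives $\|\nabla f\|_2^2\le25k\tau^2/\rho=\varepsilon^2$. The time bound follows from the values of $K$, $n$, and $T$. □

### B.7 Proof of Theorem 5

For $x\in\{0,1\}^d$, let $P_x$ act as $Z$ where $x_j=0$ and as $X$ where $x_j=1$. The state $\varrho_x=2^{-d}(I+P_x)$ has circuit function $f_x(\theta)=\Pi_d(\theta+\frac\pi2x)$. Thus $\mathcal E(f_x)=d2^{-d}$. Since $k\le d\le k/(125\varepsilon^3)$, Eq. 3 gives $\bar\rho_k(f_x)\ge2\varepsilon$.

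On the maximally mixed input the circuit function is zero, so Eq. 4 forces the output to be zero almost surely. Let $\mathcal Q$ be the set of $x$ for which $P_x$ is queried in that run. It depends on $\theta$ and the seed, and $|\mathcal Q|\le q$.

If $x\notin\mathcal Q$, the run on $\varrho_x$ receives the same answers and also outputs zero. Eq. 4 therefore implies
$$\varepsilon\,\mathcal E(f_x)\ge\mathbb E\big[\mathbf 1\{x\notin\mathcal Q\}\|\nabla f_x\|_{(k)}^2\big]\ge2\varepsilon\,\mathcal E(f_x)-\mathbb E\big[\mathbf 1\{x\in\mathcal Q\}\|\nabla f_x\|_2^2\big].$$
Sum over $x$ and apply Cauchy–Schwarz. Since $\mathbb E(\partial_jf_x)^4=(3/8)^d$,
$$\varepsilon d\le\sum_{j=1}^d\mathbb E\sum_{x\in\mathcal Q}(\partial_jf_x)^2\le\sum_{j=1}^d\Big(q\sum_x\mathbb E(\partial_jf_x)^4\Big)^{1/2}=d\sqrt{q\,(3/4)^d}.$$
Hence $q\ge\varepsilon^2(4/3)^d$. □
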